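\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amssymb,amsmath,mathrsfs}
\usepackage[totalwidth=437pt,totalheight=664pt]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathscr E}
\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\C}{\mathscr C}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\mal}{\mathbin{\vcenter{\hbox{\tiny$\bullet$}}}}
\newcommand{\til}{\widetilde}
\newcommand{\bpf}{\noindent{\sc Proof.}\ }
\newcommand{\ep}{\hfill$\square$}

\begin{document}
\title{A direct proof of myopic optimality for power utility\\ in models with conditionally independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
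For returns whose increments are independent given a factor process, Kallsen and Muhle-Karbe showed that a pointwise first-order condition, together with positivity and integrability conditions, identifies an optimal portfolio for power utility. We give an elementary proof of their theorem. Competing strategies are bounded by raising the initial capital slightly, and the bound is shown to be attained by Fatou's lemma or by lowering the exponent slightly. The argument needs no dual process, no $\sigma$-martingales, no measurable selection theorem and no theory of infinitely divisible laws.\\

Key words: power utility, conditionally independent increments, myopic strategy, verification
\end{abstract}

\section{Introduction}

The maximization of expected power utility from terminal wealth is one of the few portfolio problems that can often be solved explicitly. Merton \cite{merton} found that constant fractions of wealth are optimal if prices follow geometric Brownian motions. The same is true in exponential L\'evy models, where the fractions maximize a concave function of the L\'evy triplet (cf.\ \cite{kallsen00,nutzlevy}). Kallsen and Muhle-Karbe \cite[Theorem 3.1]{kmk} proved that such a \emph{myopic} rule remains optimal, subject to integrability conditions, if the returns have independent increments conditionally on a factor process.

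Their proof has four main ingredients. A measurable selection theorem provides a candidate that is known once the factor is known. An equivalent local martingale measure ensures that competing wealth processes are absorbed at zero. The characteristics of the product of a competing wealth process with a dual process are computed and inserted into a $\sigma$-supermartingale criterion. Finally, a certain $\sigma$-martingale is shown to be a true martingale, by means of a conditional L\'evy-Khintchine formula and the theorem on exponential moments of infinitely divisible laws. A true martingale property is also the input to the general verification theory of Nutz \cite{nutzbellman}, as applied to L\'evy models in \cite{nutzlevy}. For further results on this property under independent increments see \cite{cgg,cr23}. Recently, \v{C}ern\'y and Ruf \cite[Section 5]{cr26} have simplified the \emph{hypotheses} of the theorem, showing e.g.\ that integrability of the candidate follows from the other assumptions. They quote the optimality statement itself from \cite{kmk}.

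In this note we prove the full theorem without any of the four ingredients. We apply It\^o's formula once, to a power of a single wealth process, and then use three observations. Let $q=1-p$ be the exponent of the utility function.
\begin{enumerate}
\item Adding $\varepsilon$ to the initial capital keeps a competing wealth process away from zero and makes its utility bounded from below. This gives the upper bound for both signs of $q$.
\item For $q<0$ the candidate attains this bound by Fatou's lemma alone. For $q>0$, Fatou's lemma bounds its $q$-th conditional moment. The moments of order $r\in(0,q)$ can therefore be computed by uniform integrability, and it remains to let $r\uparrow q$.
\item By Jensen's inequality, a conditional expectation of the candidate given the local characteristics is again a candidate. No selection theorem is needed.
\end{enumerate}
The first device goes back to Davis and Norman \cite{dn}. Herdegen, Hobson and Jerome \cite{hhj} developed a variant of it for the consumption problem in the Black-Scholes model. The second adapts the idea behind Krylov's proof \cite{krylov} of Novikov's criterion. The concave function that we maximize, and the uniqueness of its maximizer up to null investments, are also known, cf.\ \cite[Section 3]{nutzlevy} and \cite[Proposition 3.1]{cr26}. Our contribution is to show that these elementary means suffice for the whole theorem, with general jumps and for all risk aversions $p\neq1$.

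Section 2 describes the model, and Section 3 contains the theorem and its proof. The It\^o computation and two simple facts about conditioning are proved in the appendix.

Unexplained notation is that of \cite{js}. We write $L(X)$ for the predictable processes that are integrable with respect to a semimartingale $X$, $\eta\mal X$ for the stochastic integral and $\E(X)$ for the stochastic exponential. The abbreviation ``a.e.'' refers to $dP\otimes dt$ unless another measure is named.

\section{Setup}

We work on a probability space $(\Omega,\F,P)$ with a filtration $\mathbf F=(\F_t)_{t\in[0,T]}$, where $0<T<\infty$. The discounted prices of $d$ assets are strictly positive and of the form $S^i=S^i_0\E(X^i)$ for an $\rr^d$-valued semimartingale $X$. Fix an initial capital $v>0$ and a risk aversion $p\in(0,\infty)\setminus\{1\}$, and put
$$q:=1-p,\qquad u(z):=z^q/q,$$
with $u(0)=-\infty$ if $q<0$. A strategy $\psi\in L(S)$ is \emph{admissible} if $V(\psi):=v+\psi\mal S\ge0$. It is \emph{optimal} if, in addition, no admissible strategy gives a larger value of $E(u(V_T(\psi)))$. As $u$ has constant sign, expectations and conditional expectations of utilities always exist, possibly with infinite values.

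\begin{assumption}\label{ass}\rm
\begin{enumerate}
\item With respect to a truncation function $h$, the characteristics of $X$ are $b_t\,dt$, $c_t\,dt$ and $K_t(dx)\,dt$ for a predictable L\'evy triplet $(b,c,K)$.
\item For some process $y$, the return $X$ is a semimartingale with the same characteristics in the filtration $\mathbf G$ defined by $\G_t:=\bigcap_{s>t}(\F_s\vee\sigma(y_r:r\in[0,T]))$. Moreover, $b_t$, $c_t$ and $K_t(B)$ are $\G_0$-measurable for all $t\in[0,T]$ and $B\in\B^d$.
\end{enumerate}
\end{assumption}

\noindent{\bf Remarks.}
\begin{enumerate}
\item This is Assumption 2.2 of \cite{kmk}. An equivalent local martingale measure is also assumed there, and it yields the representation $S^i=S^i_0\E(X^i)$. We have no further use for it.
\item We denote by $\A$ the $\sigma$-field on $\Omega\times[0,T]$ generated by $b$, $c$ and $K(B)$, $B\in\B^d$. By Assumption \ref{ass}, every $\A$-measurable process is $\mathbf F$-predictable and \emph{$\G_0$-measurable}, i.e.\ its value at each fixed time is $\G_0$-measurable.
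\end{enumerate}

We recall the standard description of stochastic integrals (\cite[III.6.30]{js} and \cite[Proposition 2]{kallsen06}). For a predictable $\rr^d$-valued process $\eta$, let
$$b^\eta:=\eta^\top b+\int\left(\eta^\top x1_{\{|\eta^\top x|\le1\}}-\eta^\top h(x)\right)K(dx).$$
Then $\eta\in L(X)$ if and only if
\begin{equation}\label{e:LX}
\int_0^T\left(|b^\eta|+\eta^\top c\eta+\int\left(1\wedge(\eta^\top x)^2\right)K(dx)\right)dt<\infty\quad\mbox{a.s.}
\end{equation}
In this case, the local characteristics of $\eta\mal X$ for the truncation function $z1_{\{|z|\le1\}}$ are $b^\eta$, $\eta^\top c\eta$ and the image of $K$ under $x\mapsto\eta^\top x$, restricted to $\rr\setminus\{0\}$.

In particular, an integrand for $\mathbf F$ is also one for $\mathbf G$. The two integrals agree: this holds for bounded $\eta$ by the monotone class theorem, and in general by truncation. From now on, \emph{integrands are $\mathbf F$-predictable, whereas local martingales and stopping times refer to $\mathbf G$}.

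\section{Optimal portfolios}

The following statement contains \cite[Theorem 3.1]{kmk}.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Let $\pi\in L(X)$ satisfy Conditions 1--3 below a.e.\ and Condition 4 a.s.
\begin{enumerate}
\item $K(\{x:1+\pi^\top x\le0\})=0$.
\item $\int|x(1+\pi^\top x)^{-p}-h(x)|K(dx)<\infty$.
\item $(\eta-\pi)^\top D\le0$ for every $\eta\in\rr^d$ with $K(\{x:1+\eta^\top x<0\})=0$, where
$$D:=b-pc\pi+\int\left(x(1+\pi^\top x)^{-p}-h(x)\right)K(dx).$$
\item $\int_0^T|\alpha_t|dt<\infty$, where
$$\alpha:=q\pi^\top b-\frac{pq}{2}\pi^\top c\pi+\int\left((1+\pi^\top x)^q-1-q\pi^\top h(x)\right)K(dx).$$
\end{enumerate}
Then some $\G_0$-measurable $\til\pi\in L(X)$ satisfies Conditions 1--4 with the same $\alpha$, and $\til\pi\mal X=\pi\mal X$. The strategy
\begin{equation}\label{e:phi}
\varphi^i:=\til\pi^i\,\frac{v\E(\til\pi\mal X)_-}{S^i_-},\qquad i=1,\dots,d,
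\end{equation}
is optimal, its wealth process is $V(\varphi)=v\E(\til\pi\mal X)$, and
\begin{equation}\label{e:value}
E(u(V_T(\varphi)))=\frac{v^{1-p}}{1-p}\,E\left(\exp\left(\int_0^T\alpha_tdt\right)\right),
\end{equation}
where both sides may be infinite. If $\pi$ is itself $\G_0$-measurable, one can take $\til\pi=\pi$.
\end{theorem}

The proof is based on the convex set $\C:=\{\eta\in\rr^d:K(\{x:1+\eta^\top x\le0\})=0\}$ and, for $r<1$ with $r\ne0$, the functions
$$g_r(\eta):=\eta^\top b-\frac{1-r}{2}\eta^\top c\eta+\int\left(\frac{(1+\eta^\top x)^r-1}{r}-\eta^\top h(x)\right)K(dx),\qquad\eta\in\C.$$
The integrand is $O(|x|^2)$ near the origin and bounded from one side, so $g_r(\eta)$ is a well-defined extended real number. It is concave in $\eta$. Both $1_{\C}(\eta)$ and $g_r(\eta)$ are $\A\otimes\B^d$-measurable in $(\omega,t,\eta)$, and we have $\alpha=qg_q(\pi)$.

Lemma \ref{l:ito} shows that $\E(\eta\mal X)$ is strictly positive exactly if $\eta\in\C$ a.e., and that in this case
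\begin{equation}\label{e:M}
M^{r,\eta}:=\E(\eta\mal X)^r\exp\left(-r\int_0^\cdot g_r(\eta)dt\right)
\end{equation}
is a local martingale if $\int_0^T(rg_r(\eta))^+dt<\infty$ or if $\E(\eta\mal X)^r$ is bounded.\\

\noindent{\sc Proof of Theorem \ref{main}.}
\emph{Step 1: $\pi$ maximizes $g_q$.} Fix $(\omega,t)$ such that Conditions 1--3 hold and $\alpha$ is finite. For $\eta\in\C$ and $\delta:=\eta-\pi$, the definitions of $g_q$ and $D$ give
\begin{align*}
g_q(\pi)-g_q(\eta)={}&-\delta^\top D+\frac p2\delta^\top c\delta\\
&+\int\left(u(1+\pi^\top x)+u'(1+\pi^\top x)\delta^\top x-u(1+\eta^\top x)\right)K(dx).
\end{align*}
All three terms on the right are nonnegative, the first by Condition 3 and the last by concavity of $u$. Hence
\begin{equation}\label{e:max}
g_q(\eta)\le g_q(\pi)\qquad\mbox{for all }\eta\in\C.
\end{equation}
If equality holds, all three terms vanish. Since $u$ is strictly concave, this means
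\begin{equation}\label{e:null}
c\delta=0,\qquad\delta^\top x=0\ \ K\mbox{-a.e.},\qquad\delta^\top D=\delta^\top b-\int\delta^\top h(x)K(dx)=0.
\end{equation}

\emph{Step 2: Construction of $\til\pi$.} Let $m$ be the probability measure on $\Omega\times[0,T]$ whose density with respect to $dP\otimes dt$ is proportional to $(1+|\pi|+|\alpha|)^{-1}$. It is equivalent to $dP\otimes dt$ and integrates $\pi$ and $g_q(\pi)$. Define
$$\til\pi:=E_m(\pi|\A).$$
This is the mean of a regular conditional distribution $\varrho$ of $\pi$ given $\A$. Recall that $E_m(f(\cdot,\pi)|\A)=\int f(\cdot,\eta)\varrho(\cdot,d\eta)$ for every $\A\otimes\B^d$-measurable $f\ge0$ (cf.\ \cite[Theorems 6.3, 6.4]{kallenberg}). So $\varrho$ is a.e.\ concentrated on $\{\eta\in\C:g_q(\eta)>-\infty\}$, a convex set on which $g_q$ is finite by \eqref{e:max}. By Jensen's inequality in $\rr^d$, the mean of $\varrho$ belongs to this set, and the value of $g_q$ at the mean is at least $\int g_q\,d\varrho$ (the set need not be closed, cf.\ \cite[10.2.6]{dudley}). Together with \eqref{e:max}, we obtain
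$$E_m(g_q(\pi)|\A)\le g_q(\til\pi)\le g_q(\pi)\qquad\mbox{a.e.}$$
The outer terms have the same $m$-expectation. Thus $g_q(\til\pi)=g_q(\pi)$, and $\delta:=\til\pi-\pi$ satisfies \eqref{e:null} a.e.

Consequently, passing from $\pi$ to $\til\pi$ changes neither $D$, $\pi^\top D$ and $\alpha$ nor, outside a $K$-null set, $\pi^\top x$. So $\til\pi$ satisfies Conditions 1--4. Moreover, the integrand in \eqref{e:LX} vanishes for $\eta=\delta$. Hence $\delta\in L(X)$, and $\delta\mal X=0$ because its characteristics are zero. This shows $\til\pi\in L(X)$ and $\til\pi\mal X=\pi\mal X$. Finally, Lemma \ref{l:cond}(1) shows that $A:=\int_0^T\alpha_tdt$ and $\int_0^T|\alpha_t|dt$ are $\G_0$-measurable.

\emph{Step 3: Admissibility.} The process $W:=\E(\til\pi\mal X)$ is strictly positive by Condition 1. Since $dS^i=S^i_-dX^i$, the strategy \eqref{e:phi} belongs to $L(S)$ and has wealth $v+v(W_-\til\pi)\mal X=vW$. Using $\pi$ instead of $\til\pi$ leads to the same wealth, so the last sentence of the theorem will follow from the others.

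\emph{Step 4: An upper bound.} We claim that every admissible $\psi$ satisfies
\begin{equation}\label{e:upper}
E(u(V_T(\psi))|\G_0)\le u(v)e^A.
\end{equation}
For $\varepsilon>0$ we have
$$U:=\frac{V(\psi)+\varepsilon}{v+\varepsilon}=\E(\eta\mal X),\qquad\mbox{where }\eta^i:=\frac{\psi^iS^i_-}{V_-(\psi)+\varepsilon}.$$
As $U\ge\varepsilon/(v+\varepsilon)>0$, it follows that $\eta\in\C$ a.e., and \eqref{e:max} applies.

If $q>0$, then $qg_q(\eta)\le\alpha$. Hence $M:=M^{q,\eta}$ is a positive local martingale with $U_T^q\le M_Te^A$. Fatou's lemma yields $E(U_T^q|\G_0)\le e^A$.

If $q<0$, then $U^q$ is bounded, so $M$ is again a local martingale. Now $qg_q(\eta)\ge\alpha$, whence $M\le U^q\exp(-\int_0^\cdot\alpha_tdt)$. In particular, $M$ is bounded by a constant times $\exp(\int_0^T|\alpha_t|dt)$. Lemma \ref{l:cond}(2) gives $E(M_T|\G_0)=1$ and therefore $E(U_T^q|\G_0)\ge e^A$.

Since $u$ is increasing and has the sign of $q$, we get in both cases
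$$E(u(V_T(\psi))|\G_0)\le E(u(V_T(\psi)+\varepsilon)|\G_0)=u(v+\varepsilon)E(U_T^q|\G_0)\le u(v+\varepsilon)e^A.$$
Letting $\varepsilon\downarrow0$ proves \eqref{e:upper}.

\emph{Step 5: The bound is attained.} It remains to show
\begin{equation}\label{e:lower}
u(v)E(W_T^q|\G_0)\ge u(v)e^A.
\end{equation}
Indeed, \eqref{e:upper} is then an equality for $\psi=\varphi$, and taking expectations gives both optimality and \eqref{e:value}.

By Condition 4, $Z:=M^{q,\til\pi}=W^q\exp(-\int_0^\cdot\alpha_tdt)$ is a positive local martingale. Thus $E(Z_\tau|\G_0)\le1$ for all stopping times $\tau\le T$. If $q<0$, the case $\tau=T$ is already \eqref{e:lower}, because $u(v)<0$.

Now let $0<r<q$. For each $z>0$, the quantity $(z^r-1)/r=\int_1^zs^{r-1}ds$ is nondecreasing in $r$, and hence so is $g_r(\til\pi)$. In particular $g_r(\til\pi)\le\alpha/q$. By Lemma \ref{l:ito}, $g_r(\til\pi)$ is a.s.\ integrable on $[0,T]$ and $N:=M^{r,\til\pi}$ is a local martingale. It satisfies
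$$N^{q/r}\le CZ,\qquad\mbox{where }C:=\exp\left(q\int_0^T\big(g_q(\til\pi)-g_r(\til\pi)\big)dt\right)<\infty.$$
Both $C$ and $\int_0^Tg_r(\til\pi)dt$ are $\G_0$-measurable by Lemma \ref{l:cond}(1). As $q/r>1$, Lemma \ref{l:cond}(2) yields $E(N_T|\G_0)=1$. By Jensen's inequality,
$$E(W_T^q|\G_0)\ge E(W_T^r|\G_0)^{q/r}=\exp\left(q\int_0^Tg_r(\til\pi)dt\right).$$
As $r\uparrow q$, the right-hand side tends to $e^A$ by monotone convergence, applied first to $K(dx)$ and then to $dt$. This proves \eqref{e:lower}.\ep\\

\noindent{\bf Remarks.}
\begin{enumerate}
\item The conditional law of $X$ is never identified. Once we work in $\mathbf G$, all that matters is that time integrals of functions of $(b,c,K)$ are known at time zero.
\item The martingale property of $Z$, for which \cite{kmk} relies on its Lemma A.1, is a by-product here: equality in \eqref{e:lower} says that $E(Z_T|\G_0)=1$. For $p>1$ the last paragraph of Step 5 is not needed at all.
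\end{enumerate}

\appendix
\section{Appendix}

We prove the two lemmas used above, in the setting of Section 2. The first is an instance of exponential compensation (cf.\ \cite{ks}).

\begin{lemma}\label{l:ito}
Let $\eta\in L(X)$ and $U:=\E(\eta\mal X)$. Then $U>0$ if and only if $\eta\in\C$ a.e. Suppose that this holds, and let $r<1$, $r\neq0$. If $\int_0^T(rg_r(\eta))^+dt<\infty$ a.s.\ or if $U^r$ is bounded, then $\int_0^T|g_r(\eta)|dt<\infty$ a.s.\ and the process $M^{r,\eta}$ in \eqref{e:M} is a local martingale.
\end{lemma}

\bpf By \cite[I.4.61]{js}, we have $U>0$ if and only if there is no jump with $1+\eta^\top\Delta X\le0$, and then also $U_->0$. The expected number of such jumps is $E(\int_0^TK(\{x:1+\eta^\top x\le0\})dt)$. This gives the first claim.

Put $f(x):=(1+\eta^\top x)^r-1>-1$ and $k(x):=f(x)1_{\{f(x)\le1\}}-r\eta^\top x1_{\{|\eta^\top x|\le1\}}$. It\^o's formula shows that $U^r=\E(R+J)$, where
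\begin{align*}
R&:=r\Big(\eta\mal X-\sum_{t\le\cdot}\eta_t^\top\Delta X_t1_{\{|\eta_t^\top\Delta X_t|>1\}}\Big)-\frac{r(1-r)}2\int_0^\cdot\eta^\top c\eta\,dt+\sum_{t\le\cdot}k_t(\Delta X_t),\\
J&:=\sum_{t\le\cdot}f_t(\Delta X_t)1_{\{f_t(\Delta X_t)>1\}}.
\end{align*}
Correspondingly, $rg_r(\eta)=\beta+j$ with
$$\beta:=rb^\eta-\frac{r(1-r)}2\eta^\top c\eta+\int k\,dK,\qquad j:=\int f1_{\{f>1\}}dK\ge0.$$
The function $|k(x)|$ is bounded by $1\wedge(\eta^\top x)^2$ times a constant depending only on $r$. By \eqref{e:LX} and the form of the characteristics of $\eta\mal X$, we conclude that $\int_0^T|\beta|dt<\infty$ and that $R-\int_0^\cdot\beta\,dt$ is a local martingale.

Next, $\int_0^Tj\,dt<\infty$ a.s. Under the first hypothesis this follows from $j\le(rg_r(\eta))^++|\beta|$. Under the second, the jumps of $J$ are at most a constant times the locally bounded process $U_-^{-r}$. So $J$ is locally bounded, and its compensator $\int_0^\cdot j\,dt$ is finite.

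Therefore $\int_0^T|g_r(\eta)|dt<\infty$, and $R+J-r\int_0^\cdot g_r(\eta)dt$ is a local martingale. So is its stochastic exponential, which equals $M^{r,\eta}$ because the subtracted term is continuous and of finite variation.\ep

\begin{lemma}\label{l:cond}
\begin{enumerate}
\item If $\xi$ is $\A$-measurable and $\int_0^T|\xi_t|dt<\infty$ a.s., then $\int_0^T\xi_tdt$ is $\G_0$-measurable up to a null set.
\item Let $M\ge0$ be a local martingale with $M_0=1$. Suppose there are $a>1$ and a finite $\G_0$-measurable $C$ such that $E(M_\tau^a|\G_0)\le C$ for all stopping times $\tau\le T$. Then $E(M_T|\G_0)=1$.
\end{enumerate}
\end{lemma}

\bpf 1. By truncation we may assume that $\xi$ is bounded. Let $Y:=\int_0^T\xi_tdt$ and $Y':=Y-E(Y|\G_0)$. Each $\xi_t$ is $\G_0$-measurable, so Fubini's theorem gives $E((Y')^2)=E(Y'Y)=\int_0^TE(Y'\xi_t)dt=0$.

2. The random variables $1_{\{C\le n\}}M_\tau$ are bounded in $L^a$, uniformly in $\tau$, and hence uniformly integrable. So the local martingale $1_{\{C\le n\}}M$ is a martingale, and $E(M_T|\G_0)=1$ on $\{C\le n\}$ for every $n$.\ep

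\end{document}
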